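# Weight-Independent Gain Tables for High Order Exact Dynamic Consensus Exist Exactly When Cycle Lengths Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EDCHO protocol lets a network track the average of time-varying references, and its first $m$ derivatives, exactly. It is tuned from a table of $m$ numbers and one leading gain, which is raised as far as the network requires. This article determines which networks can share a table. We take $m\ge2$ and references whose disagreement in the derivative of order $m+1$ is bounded across each cut in proportion to the weight of the cut. Then a family of connected undirected graphs has one table that is valid for all positive edge weights if and only if its cycle lengths are bounded. No bound on size, degrees or number of cycles is needed. For every table of a stable scalar differentiator, closing a long path with one weak link turns finite-time convergence into divergence at all large leading gains. For $m\ge3$, every table also fails on some unweighted graph, with zero references and for every leading gain. This disproves the original EDCHO tuning theorem at those orders.

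## 1 Introduction

In dynamic average consensus, agents estimate the average of locally measured signals by communicating with their neighbors. Linear protocols generally leave a residual error [10]. First order sliding modes remove it at the price of chattering [9]. The EDCHO protocol [1] and its extension REDCHO [2] use the structure of Levant's differentiator [11], and recover the average and its derivatives in finite time.

Levant's differentiator is easy to use because its gains come from a table. The standard tables have recently been certified at orders two and three [14]. The main theorem of [1] asserts that this convenience carries over to networks: take a table for which the scalar recursion is stable, and make the leading gain $k_0$ large. The argument treats trees first and then adds cycles by averaging over subgraphs. More recently, a Lyapunov construction in [3] has produced stabilizing gains of any order for each given connected graph. There, the gain thresholds come from optimization problems posed on that graph.

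It remains to know when the table can be chosen before the network. For linear consensus of order three or more, fixed gains fail as the algebraic connectivity tends to zero [12]. That obstruction does not apply here, since $k_0$ may depend on the network. Indeed, one table serves all trees, however poorly connected they are.

### 1.1 Contributions

We show that, for $m\ge2$ and arbitrary positive weights, long cycles are the only obstruction to a common table (Theorem 7). A path of $N$ links divides a disagreement by $N$, and the fractional powers in the protocol turn this division into a different attenuation for each gain. With a direct link in parallel, the network behaves like a scalar differentiator whose table has been distorted. This gives an effect of Braess type [5] (Corollary 9), and a related construction gives an unweighted counterexample to the theorem of [1] for $m\ge3$ (Theorem 8).

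For the converse we need estimates that hold on every edge, independently of the size and weights of the network. We obtain them from an approximate form of Tellegen's theorem [13], proved by induction on contraction depth [7]. The combination of contraction and homogeneity comes from [11]. Our coordinates and storage functions are related to those of [3, 6].

Sections 2 and 3 state the problem and the results, and Section 4 normalizes the dynamics. Sections 5 and 6 prove convergence, and Section 7 proves divergence.

### 1.2 Notation

Fix $m\ge1$ and let $p=m+1$. Write $\lceil v\rfloor^\alpha=|v|^\alpha\operatorname{sign}v$ and $\sigma_j(v)=\lceil v\rfloor^{j/p}$, applied componentwise to vectors. The map $\operatorname{Sign}$ is the set-valued sign, with $\operatorname{Sign}(0)=[-1,1]$.

A *network* is a connected undirected graph with $n\ge2$ nodes and edge weights $w_e>0$. Its incidence matrix is $D$, and $W=\operatorname{diag}(w_e)$. The total weight of an edge set $S$ is $w(S)$. On $\mathcal X=\{z\in\mathbb R^n:\mathbf 1^Tz=0\}$ we use the Euclidean norm $\|z\|$ and the edge norm $|z|=\|D^Tz\|_\infty$. For $c\ge2$, $\mathcal C_c$ is the class of networks with no cycle longer than $c$. A *modulus* is a continuous nondecreasing function on $[0,\infty)$ that vanishes at $0$.

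## 2 Problem statement

Agent $i$ measures $u_i(t)$ and runs

$$
\begin{aligned}
\dot x_{i,\mu}&=x_{i,\mu+1}+k_\mu\sum_{l\sim i}w_{il}\lceil y_{i,0}-y_{l,0}\rfloor^{\frac{m-\mu}{m+1}},\\
y_{i,\mu}&=u_i^{(\mu)}-x_{i,\mu},\qquad 0\le\mu\le m,
\end{aligned}\tag{1}
$$

with $x_{i,m+1}=0$. Solutions are taken in the sense of Filippov [8]. Unit weights give the protocol of [1]. Let $\bar u=\frac1n\sum_iu_i$, and fix $L>0$.

**Assumption 1.** Initially, $\sum_ix_{i,\mu}=0$ for every $\mu$.

**Assumption 2.** For every node set $U$ with edge boundary $\partial U$, and at all times,
$$\Big|\sum_{i\in U}\big(u_i^{(m+1)}-\bar u^{(m+1)}\big)\Big|\le L\,w(\partial U).$$

**Remark 3.** The bound $|u_i^{(m+1)}-\bar u^{(m+1)}|\le L_0$ used in [1] implies Assumption 2 with $L=L_0\max_{0<|U|\le n/2}|U|/w(\partial U)$. The cut form separates the size of the references from the question of tuning.

**Definition 4.** A solution achieves *exact dynamic consensus* (EDC) if $y_{i,\mu}=\bar u^{(\mu)}$ for all $i,\mu$ after a finite time. It *diverges* if some $y_{i,\mu}-\bar u^{(\mu)}$ is unbounded.

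**Definition 5.** A *table* is a list $\lambda_1,\dots,\lambda_m>0$. Together with $k_0>0$, it defines the gains
$$k_\mu=\lambda_\mu k_{\mu-1}^{\frac{m-\mu}{m-\mu+1}},\qquad 1\le\mu\le m.$$
The table is *valid* on a network if, for all sufficiently large $k_0$, every solution of (1) under Assumptions 1 and 2 achieves EDC. The threshold for $k_0$ may depend on the network.

**Problem 6.** Find the families of graphs for which one table is valid on every member, for every choice of positive weights.

## 3 Gain tables for EDCHO

The following is our main result.

**Theorem 7.** *Let $m\ge2$ and $L>0$. A family of connected graphs has a table that is valid on all its members, for all positive weights, if and only if its cycle lengths are bounded. More precisely:*

*(a) For every $c\ge2$ and every $\lambda_m>L$, there are $\lambda_1,\dots,\lambda_{m-1}$ such that the table is valid on all of $\mathcal C_c$. This part also holds for $m=1$.*

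*(b) For every table there is $N_0$ such that every connected graph containing a cycle of length at least $N_0+1$ has positive weights with the following property. For each sufficiently large $k_0$, there are smooth references and a divergent solution satisfying Assumptions 1 and 2.*

From order three on, divergence needs neither weights nor inputs.

**Theorem 8.** *Let $m\ge3$ and fix any table. There are simple connected unweighted graphs, of arbitrarily large algebraic connectivity, on which for every $k_0>0$ the protocol has a divergent solution with $u_1=\dots=u_n=0$ that satisfies Assumption 1.*

To compare with the scalar case, define
$$a_m=1,\qquad a_j=\lambda_{m-j}\,a_{j+1}^{j/(j+1)}\quad(0\le j<m).$$
Then $k_{m-j}=a_jk_0^{j/m}$ and $a_0=\lambda_m=k_m$. We speak of a *Levant table* if the inclusion

$$
\dot e_\mu=e_{\mu+1}-a_{m-\mu}\lceil e_1\rfloor^{\frac{m-\mu}{m}}\quad(1\le\mu<m),\qquad \dot e_m\in-a_0\operatorname{Sign}e_1+[-L,L]\tag{2}
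$$

is globally finite-time stable. These are the tables prescribed in [1]. For $m=3$ and $L=1$, an example is $(2,\,1.5,\,1.1)$ [14].

**Corollary 9.** *Let $m\ge2$. A Levant table is valid on every weighted tree. Take a path of $N$ unit links, with $N$ large enough, and the ring obtained by joining its ends with a link of weight $N^{-1/(m+1)}$. For each sufficiently large $k_0$, there are references satisfying Assumption 2 on both networks, and an initial state satisfying Assumption 1, that give EDC on the path and a divergent solution on the ring.*

**Remark 10.** The statement about trees is essentially that of [1, Section 5.1]. The passage to general graphs in [1, Section 5.2] needs a switching period that is both short enough for averaging and long enough for contraction. Theorem 8 shows that its conclusion about tables is false for $m\ge3$. The existence of some stabilizing gains on each graph is unaffected, as [3] and Theorem 7(a) show.

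## 4 Towards the proofs

Let $\tilde Y_\mu$ be the vector with entries $y_{i,\mu}-\bar u^{(\mu)}$. Summing (1) over the agents shows that Assumption 1 persists, so $\tilde Y_\mu\in\mathcal X$. Set
$$F_j(z)=DW\sigma_j(D^Tz),\qquad g=k_0^{p/m},\qquad z=g\tilde Y_0,$$
and, for $1\le j\le m$,
$$\xi_j=\tilde Y_{p-j}/a_j,\qquad \gamma_j=a_{j-1}/a_j .$$
By the max-flow min-cut theorem, Assumption 2 says that the vector with entries $u_i^{(m+1)}-\bar u^{(m+1)}$ equals $\lambda_mDWd(t)$, where $\|d\|_\infty\le\theta:=L/\lambda_m$. The errors therefore satisfy

$$\dot z=g\,(\xi_m-F_m(z)),\tag{3}$$

$$
\begin{aligned}
\dot\xi_j&=\gamma_j(\xi_{j-1}-F_{j-1}(z)),&&2\le j\le m,\\
\dot\xi_1&=\gamma_1DW(d-s),&& s\in\operatorname{Sign}(D^Tz).
\end{aligned}\tag{4}
$$

Thus $k_0$ enters only (3), and the table enters only (4). The condition $\lambda_m>L$ in Theorem 7(a) is necessary. If $\theta\ge1$, any $z$ gives an equilibrium with $\xi_j=F_j(z)$ and $d=\operatorname{sign}(D^Tz)$.

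For $j\ge1$, $F_j$ is the gradient of a strictly convex, superlinear $C^1$ function on $\mathcal X$. Hence it is a homeomorphism of $\mathcal X$. Define
$$z_j=F_j^{-1}(\xi_j)\quad(j\le m),\qquad z_{m+1}=z,\qquad V_r=\max_{j\le r}|z_j|.$$
Solutions are mapped to solutions by a change of sign and by the dilations

$$(t,z,\xi_j)\mapsto(\eta t,\eta^pz,\eta^j\xi_j),\qquad\eta>0.\tag{5}$$

These multiply every $z_j$ by $\eta^p$.

**Lemma 11.** *Let the network be in $\mathcal C_c$, and let $r\le m$. Suppose that $\|d\|_\infty\le1$, $|z|\le R$ and $V_r\le R$ on an interval.*

*(i) The signals $z_1,\dots,z_r$ are Lipschitz in $|\cdot|$, with constant $2cpR^{1-1/p}\max_{j\le r}\gamma_j$.*

*(ii) If $r=m$ and (3) holds, then $\frac{d}{dt}\|z-z_m\|\le-gC_1\|z-z_m\|+C_2$ almost everywhere. The constants $C_1,C_2>0$ depend only on the network, the table and $R$.*

*Proof.* By (4), $\dot\xi_j=DWf$ with $\|f\|_\infty\le2\gamma_jR^{(j-1)/p}$. Integrating and applying Proposition 17 gives (i).

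For (ii), note that $\sigma_m'\ge(m/p)R^{-1/p}$ on $[-R,R]\setminus\{0\}$. Hence $(z-z_m)^T(F_m(z)-F_m(z_m))\ge C_1\|z-z_m\|^2$. Now use $\dot z=-g(F_m(z)-F_m(z_m))$ and (i). ∎

## 5 Contraction on networks with short cycles

### 5.1 An approximate Tellegen theorem

In this subsection, graphs may have loops and parallel edges. Let $X$ be a real vector space with a seminorm $\|\cdot\|$. A *tension* is a family $(\psi_e)$ of differences of $X$-valued node potentials along the oriented edges. A *current* is a family $(i_e)$ of linear functionals on $X$ such that
$$\sum_ew_e\,i_e(\psi_e)=0\quad\text{for every tension }\psi.$$

If every edge of a circuit dissipates power, this identity forces all voltages to vanish. If dissipation holds only up to an error, summing gives a weighted average bound, which says little about an edge of small weight. The next result gives a bound on each edge.

**Lemma 12.** *Let $\phi$ be an increasing, 1-Lipschitz bijection of $[0,\infty)$. There is a modulus $\Phi$, depending only on $c$ and $\phi$, with the following property. Let a positively weighted graph have no cycle longer than $c$. Let $v$ be a tension, and let $i$ be a current with $|i_e(\cdot)|\le\|\cdot\|$ for all $e$. If $\delta\ge0$ and*

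$$i_e(v_e)\ge\phi(\|v_e\|)-\delta\tag{6}$$

*on every edge, then $\|v_e\|\le\Phi(\delta)$ on every edge.*

*Proof.* Contraction depth is recalled in Appendix A. We construct moduli $\Theta_\ell$ for which the following claim holds on graphs with depth at most $\ell$ and no cycle longer than $c$.

*If (6) holds outside an edge set $S$, then*

$$\sum_{e\in S}w_ei_e(v_e)\le\Theta_\ell(\delta)\,w(S).\tag{7}$$

Taking $S=\{e\}$ then gives $\phi(\|v_e\|)\le\delta+\Theta_\ell(\delta)$. This proves the lemma, since Proposition 16 bounds the depth in terms of $c$.

Start with $\Theta_0=0$. For $\ell\ge1$ put
$$\eta=c\,\phi^{-1}\big(\delta+\Theta_{\ell-1}(\delta)\big),\qquad\Theta_\ell(\delta)=\Theta_{\ell-1}(\delta+2\eta)+\eta .$$
A tension on a block extends by zero to a tension on the graph. Hence $v$ and $i$ restrict to each block, and it suffices to prove (7) for one block. The case of a loop is trivial.

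Otherwise, choose an edge $e_0$ whose contraction leaves depth at most $\ell-1$. Let $U$ be the set of nodes reachable from one end of $e_0$ through edges with $\|v_e\|<\|v_{e_0}\|/c$. The other end is not in $U$. If it were, a path of at most $c-1$ such edges would contradict the triangle inequality. Thus the cut $C=\partial U$ contains $e_0$, and
$$\|v_e\|\ge\|v_{e_0}\|/c\qquad(e\in C).$$

Let $\chi$ be the signed indicator of $C$, with $\chi_{e_0}=1$. Then $v'=v-\chi v_{e_0}$ is a tension vanishing at $e_0$. Such tensions are exactly those of the contracted graph, so $i$ is a current there and the induction hypothesis applies to $v'$.

Suppose first that $\|v_{e_0}\|\ge\eta$. Outside $S\cup C$ we have $v'=v$. Moreover, $\sum_ew_ei_e(\chi_ev_{e_0})=0$. Therefore
$$\sum_{S\cup C}w_ei_e(v_e)=\sum_{S\cup C}w_ei_e(v'_e)\le\Theta_{\ell-1}(\delta)\,w(S\cup C).$$
Every $e\in C\setminus S$ has $i_e(v_e)\ge\phi(\eta/c)-\delta=\Theta_{\ell-1}(\delta)$. Subtracting these terms gives (7).

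Suppose next that $\|v_{e_0}\|<\eta$. Then $\|v_e-v'_e\|\le\eta$ on all edges, so $v'$ satisfies (6) outside $S$ with error $\delta+2\eta$. Apply the induction hypothesis to $v'$ and $S\setminus\{e_0\}$. Replacing $v'$ by $v$ costs at most $\eta\,w(S)$, which gives (7). ∎

### 5.2 Relaxation of one equation

We apply Lemma 12 with entire trajectories as voltages.

**Lemma 13.** *Given $m$, $c$ and $\kappa\in(0,1]$, there is a modulus $\Theta$ such that the following holds on every network in $\mathcal C_c$. Let $1\le j\le m$. Let $\zeta:[0,\tau]\to\mathcal X$ and a constant $\zeta^*\in\mathcal X$ satisfy $|\zeta(t)|,|\zeta^*|\le1$. Suppose that $F_j(\zeta)$ is absolutely continuous, with*
$$\tfrac{d}{dt}F_j(\zeta)=-DWf(t),\qquad\|f\|_\infty\le2 .$$
*Put $v=D^T\zeta$, $v^*=D^T\zeta^*$, $\psi=v-v^*$ and $q=\sigma_j(v)-\sigma_j(v^*)$. Suppose that, for an integrable $\nu\ge0$,*

$$\psi_ef_e\ge2\kappa\,\psi_eq_e-\nu(t)\quad\text{for all }e\text{ and almost all }t.\tag{8}$$

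*Then $|\zeta(\tau)-\zeta^*|\le\Theta(\delta)$, where*
$$\delta=e^{-\kappa\tau}|\zeta(0)-\zeta^*|+\int_0^\tau e^{-\kappa(\tau-t)}\nu(t)\,dt .$$

*Proof.* Constants $C$ depend only on $m,c,\kappa$. By Proposition 17, every $v_e$ is $2cp$-Lipschitz. Let $X$ be the space of real Lipschitz functions on $[0,\tau]$, and let $\rho(t)=e^{-\kappa(\tau-t)}$. Define
$$i_e(\varphi)=[\rho\varphi q_e]_0^\tau-\int_0^\tau(\rho\varphi)'q_e\,dt+\int_0^\tau\rho\varphi f_e\,dt,$$
$$\|\varphi\|=|\varphi(\tau)|+\max_e|i_e(\varphi)| .$$
Since $\frac d{dt}(DWq)=-DWf$, integration by parts shows that $i$ is a current. Also, $\psi$ is a tension. It remains to verify (6).

*Dissipation.* Put
$$S_e=\int_{v_e^*}^{v_e}(x-v_e^*)\,d\sigma_j(x),\qquad E_e^2=\psi_e(\tau)^2+\kappa\int_0^\tau\rho\psi_e^2\,dt .$$
Then $\psi_e^2/(2p)\le S_e\le\psi_eq_e\le2|\psi_e|$. The function $\psi_eq_e-S_e$ is Lipschitz in $t$, with derivative $q_e\dot\psi_e$. Hence
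$$i_e(\psi_e)=[\rho S_e]_0^\tau-\kappa\int_0^\tau\rho S_e\,dt+\int_0^\tau\rho\psi_ef_e\,dt .$$
By (8),

$$i_e(\psi_e)\ge E_e^2/(2p)-2\delta.\tag{9}$$

*Interpolation.* For $\alpha\in(0,1]$, replace $\sigma_j$ on $[-\alpha,\alpha]$ by its linear interpolant. The new function is $\alpha^{-1}$-Lipschitz and differs from $\sigma_j$ by at most $\alpha^{1/p}$. This splits any $q_{e'}$ into a $2cp/\alpha$-Lipschitz function and a remainder bounded by $\alpha^{1/p}$.

In $i_{e'}(\psi_e)$, integrate the Lipschitz part by parts. Estimate the remainder directly, using $|\psi_e|\le2$, $|\dot\psi_e|\le2cp$ and $\int\rho\le1/\kappa$. Since $\int\rho|\psi_e|\le E_e/\kappa$, we obtain
$$|i_{e'}(\psi_e)|\le C\big(E_e/\alpha+\alpha^{1/p}\big).$$
We have $E_e<3$. Taking $\alpha=(E_e/3)^{1/2}$ gives $\|\psi_e\|\le CE_e^{1/(2p)}$, and this is trivial if $E_e=0$.

Together with (9), this gives (6) with error $2\delta$ and $\phi(x)=\min\{x,x^{4p}\}/C$, for a large $C$. Lemma 12 yields $|\psi_e(\tau)|\le\Phi(2\delta)$. ∎

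### 5.3 Contraction of the chain

Assume $\theta<1$. For $r\le m$, let $\Sigma_r$ consist of the equations for $\xi_1,\dots,\xi_r$ in (4), with $z$ regarded as a continuous input. Let $\Sigma_{m+1}$ be the full system (3)–(4).

We call $\Sigma_r$ *contracting*, with constants $A\ge1$, $T>0$ and $\varepsilon\in(0,1]$, if the following holds. Whenever $t\le T$, $V_r(0)\le1$ and $|z-z_r|\le\varepsilon$ on $[0,t]$, we have $V_r(t)\le A$, and $V_r(t)\le\frac12$ if $t=T$. For $r=m+1$, the condition on $z-z_r$ is automatic.

**Lemma 14.**

*(i) With $\gamma_1=1$, $\Sigma_1$ is contracting with constants common to all networks in $\mathcal C_c$.*

*(ii) Let $r<m$. If $\Sigma_r$ is contracting with constants common to $\mathcal C_c$, then so is $\Sigma_{r+1}$ for all sufficiently large $\gamma_{r+1}$.*

*(iii) If $\Sigma_m$ is contracting on a given network, then so is $\Sigma_{m+1}$ for all sufficiently large $g$.*

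*Proof.* Take $\kappa=(1-\theta)/4$ in Lemma 13.

(i) Choose $R>1$ with $\Theta(2/R)\le\frac12$. As long as $|z_1|\le R$, apply Lemma 13 in the time variable $R^{-1/p}t$, with $\zeta=z_1/R$, $\zeta^*=0$ and $f=s-d$. If $|v_e|>\varepsilon/R$, then $s_e=\operatorname{sign}v_e$. So in all cases $v_ef_e\ge(1-\theta)|v_e|-2\varepsilon$. This gives (8) with $\nu=2\varepsilon$, and
$$|z_1(\tau)|\le R\,\Theta\big(e^{-\kappa R^{-1/p}\tau}/R+2\varepsilon/\kappa\big).$$
For small $\varepsilon$ the right side is at most $R/2$, so the bound $|z_1|\le R$ persists. For small $\varepsilon$ and large $\tau$ it is at most $\frac12$.

(ii) Let $A,T,\varepsilon$ be the constants of $\Sigma_r$. Apply contraction successively at the scales $2$, $1$ and $\frac12$, using (5). We obtain a time $T'$ with this property:

(∗) If $V_r\le2$ initially and $|z-z_r|\le\varepsilon/2$ thereafter, then $V_r\le2A$ during time $T'$, and $V_r\le\frac14$ at its end.

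Choose $R>4A+2$ with $\Theta(3/R)\le\frac12$. Write $\gamma=\gamma_{r+1}\ge1$. Let $V_{r+1}(0)\le1$, and consider an interval $[0,\tau]$ on which $V_{r+1}\le R-1$ and $|z-z_{r+1}|\le\varepsilon'\le1$. By Lemma 11(i), $z_1,\dots,z_r$ are $M$-Lipschitz there, with $M$ independent of $\gamma$ and of the network.

Apply Lemma 13 in the time variable $\gamma R^{-1/p}t$, with $j=r+1$ and
$$\zeta=z_{r+1}/R,\qquad\zeta^*=z_r(\tau)/R,\qquad f=\sigma_r(D^Tz/R)-\sigma_r(D^Tz_r/R).$$
For $x,x'\in[-1,1]$ we have
$$|\sigma_r(x)-\sigma_r(x')|\le2|x-x'|^{r/p},$$
$$|\sigma_{r+1}(x)-\sigma_{r+1}(x')|\le2|\sigma_r(x)-\sigma_r(x')|.$$
Hence (8) holds with $\nu=4(\varepsilon')^{r/p}+4(M(\tau-t))^{r/p}$, written in the original time. Since $|z_{r+1}(0)-z_r(\tau)|\le2+M\tau$, we get

$$|z_{r+1}(\tau)-z_r(\tau)|\le R\,\Theta\Big(\tfrac2R e^{-C_3\gamma\tau}+C_4\big((\varepsilon')^{r/p}+\gamma^{-r/p}\big)\Big).\tag{10}$$

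Here $C_3,C_4>0$ do not depend on $\gamma$, $\varepsilon'$, $\tau$ or the network.

Let $t_1=1/M$. Take $\varepsilon'\le\varepsilon/4$ small and $\gamma$ large. Then the right side of (10) is at most $R/2$ for all $\tau$, and at most $\varepsilon/4$ for $\tau\ge t_1$.

Now let $\tau\le t_1+T'$. Up to time $t_1$ we have $V_r\le2$. After $t_1$ we have $|z-z_r|\le\varepsilon/2$, so (∗) gives $V_r\le2A$. Consequently $V_{r+1}\le2A+R/2<R-1$, and by continuity the bound $V_{r+1}\le R-1$ persists. At time $t_1+T'$ we have $V_{r+1}\le\frac14+\frac\varepsilon4\le\frac12$.

(iii) Lemma 11(ii) gives (10) with $r=m$, $\gamma=g$ and $\varepsilon'=0$. In this case $\Theta$ is the linear modulus that comes from the equivalence of $|\cdot|$ and $\|\cdot\|$, and it does not depend on $R$. The rest of the proof of (ii) applies, with constants that depend on the network. ∎

## 6 Convergence of EDCHO

*Proof of Theorem 7(a).* Use Lemma 14(i) and (ii) to choose $\gamma_1,\dots,\gamma_m$ for the class $\mathcal C_c$. Multiplying them by a common factor only changes the unit of time, so we may arrange that $\prod_j\gamma_j=\lambda_m$. Put $a_0=\lambda_m$ and $a_j=a_{j-1}/\gamma_j$. Then $a_m=1$, and $\lambda_{m-j}=a_ja_{j+1}^{-j/(j+1)}$ defines the table.

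Fix a network in $\mathcal C_c$. By Lemma 14(iii), $\Sigma_{m+1}$ is contracting for all large $k_0$. Suppose that $V_{m+1}\le R$ at some time. By (5), it is at most $R/2$ after a further time $R^{1/p}T$. Repeating the contraction at scale $R$ also shows that it stays below $AR$ forever. Apply these facts at the scales $R,R/2,R/4,\dots$. It follows that $V_{m+1}$ vanishes after time $R^{1/p}T/(1-2^{-1/p})$, which is EDC. ∎

## 7 Divergence on networks with long cycles

Both constructions embed the scalar system

$$
\begin{aligned}
g^{-1}\dot v&=q_0-b_m\sigma_m(v),\\
\dot q_{k-1}&=q_k-b_{m-k}\sigma_{m-k}(v),\qquad1\le k\le m-1,\\
\dot q_{m-1}&=b_0(\Delta(t)-\operatorname{sign}v),
\end{aligned}\tag{11}
$$

where $b_j>0$ and $g\in(0,\infty]$. Appendix B shows that it has growing oscillations when
$$\beta(b)=\max_{0<j<m}\ b_j\,b_0^{j/m-1}\,b_m^{-j/m}$$
is at most a threshold $\beta_*$. A common factor in the $b_j$ does not change $\beta$.

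For $N\ge2$, let $h_j=N^{-1/p}+N^{-j/p}$. We have $h_0\ge1$, $h_m\ge N^{-1/p}$, and $h_j\le2N^{-1/p}$ for $j\ge1$. Hence

$$b_j=a_jh_j\quad\Longrightarrow\quad\beta(b)\le2N^{-1/(mp)}\beta(a).\tag{12}$$

### 7.1 The ring

Consider the ring on nodes $0,\dots,N$. Consecutive nodes are joined with weight $1$, and $0$ is joined to $N$ with weight $N^{-1/p}$. Hats denote objects of this ring. Let $\bar z_i=i/N-\frac12$, and let $\mathbf b$ have entries $1$ at node $N$, $-1$ at node $0$, and $0$ elsewhere. Then
$$\hat F_j(v\bar z)=h_j\sigma_j(v)\,\mathbf b,\qquad0\le j\le m.$$

The *reduced system* is (4) on the ring, with $z=\hat F_m^{-1}(\xi_m)$ in place of (3). It is smooth wherever all entries of $\hat D^Tz$ are nonzero, because the Jacobian of $\hat F_m$ there is a weighted Laplacian.

Let $\theta'=\min\{\theta,1\}$. Take $\beta_*$ from Proposition 19 with $\bar\Delta=\theta'/2$, and suppose that

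$$N\ge N_0:=\max\big\{2,\ (2\beta(a)/\beta_*)^{mp}\big\}.\tag{13}$$

By (12), that proposition provides a self-similar solution of (11) with ratio $\Lambda>1$. It gives a solution of the reduced system:
$$\xi^0_j=q_{m-j}\mathbf b/a_j,\qquad z^0=v\bar z,\qquad d^0=\Delta\operatorname{sign}(\hat D^T\bar z).$$
In particular, $\xi^0_j(\Lambda t)=-\Lambda^j\xi^0_j(t)$. Fix $1<t_0<t_1<\Lambda$.

This oscillation need not be attracting. The next lemma shows that small changes of the references can hold the network near it.

**Lemma 15.** *There is a closed ball $\mathcal B\not\ni0$ centered at $\xi^0(t_0)$ with the following property. Each $\xi\in\mathcal B$ has a smooth disturbance $d[\xi]$ on $[t_0,\Lambda t_0]$, with $\|d[\xi]\|_\infty\le\theta'$, for which every solution of the reduced system starting at $\xi$ ends at $\xi^0(\Lambda t_0)$. This disturbance depends continuously on $\xi$ in the uniform norm, and it equals $d^0$ near both endpoints.*

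*Proof.* On $[t_0,t_1]$, the orbit $\xi^0$ lies in the smooth region. For $\xi$ near $\xi^0(t_0)$, let $\xi'$ be the solution from $\xi$ with disturbance $d^0$. It is $C^m$-close to $\xi^0$ on this interval. Take a smooth cutoff $\chi$ equal to $1$ near $t_0$ and $0$ near $t_1$, and put
$$\xi_m=\chi\xi'_m+(1-\chi)\xi^0_m,\qquad z=\hat F_m^{-1}(\xi_m),$$
$$\xi_{j-1}=\dot\xi_j/\gamma_j+\hat F_{j-1}(z),\qquad j=m,\dots,2 .$$
Define $d[\xi]-d^0$ from the last equation of (4), using a fixed right inverse of $\hat D\hat W$. This correction is smooth, is supported in $(t_0,t_1)$, depends continuously on $\xi$, and tends to zero as $\xi\to\xi^0(t_0)$. After $t_1$, continue with $\xi^0$ and $d^0$.

The resulting solution leaves the smooth region only at $t=\Lambda$. So uniqueness has to be checked only there. At that time $\xi_m=0$, and $\xi_{m-1}$ is a nonzero multiple of $\mathbf b$. Since $m\ge2$, $\dot\xi_m$ is continuous. Every continuation therefore satisfies
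$$\xi_m(t)=(t-\Lambda)(\alpha\mathbf b+o(1))$$
with the same $\alpha\ne0$.

Near $\alpha\mathbf b$, the signs of $\hat D^T\hat F_m^{-1}$ are constant. The maps $\hat F_j\circ\hat F_m^{-1}$ are smooth there and homogeneous of degree $j/m$. Thus, between two continuations, the right side has a Lipschitz constant $O((t-\Lambda)^{1/m-1})$. This is integrable, and Gronwall's inequality gives uniqueness. ∎

### 7.2 Graphs containing a long cycle

*Proof of Theorem 7(b).* Let the graph contain a cycle of length $N+1$, with $N$ as in (13). Weight this cycle as above, and give all other edges a weight $\omega\le\frac14$, to be chosen. The network lies in $\mathcal C_c$ with $c=n$. Extend the disturbances of Lemma 15 by zero to the other edges.

Let $\Pi$ restrict a vector to the cycle and subtract its mean. On bounded sets,

$$\Pi F_j(z)=\hat F_j(\Pi z)+O(\omega).\tag{14}$$

Call a state *admissible* if
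$$\Pi\xi\in\mathcal B,\qquad V_m\le K,\qquad\|z-z_m\|\le\omega .$$
Admissible states exist for large $K$ and small $\omega$. To obtain one, extend each $\hat F_j^{-1}(\xi^0_j(t_0))$ by zero to define $z_j$, and take $z=z_m$.

We choose $K$, then $\omega$, and then $g_0$, so that the following holds for $g\ge g_0$. Every solution of (3)–(4) that is admissible at $t_0$ and is driven by $d[\Pi\xi(t_0)]$ ends, at time $\Lambda t_0$, at the negative of the $\Lambda$-dilation of an admissible state. We check the three conditions in turn.

First, as long as $|z-z_m|\le1$, Lemma 11(i) gives
$$\tfrac d{dt}(1+V_m)^{1/p}\le2c\max_j\gamma_j .$$
This rate does not depend on $\omega$ or $g$. Since $\Lambda>1$, a sufficiently large $K$ ensures $V_m\le\Lambda^pK$ on $[t_0,\Lambda t_0]$.

Second, Lemma 11(ii) shows that $\|z-z_m\|\le\omega$ persists if $g\ge g_0(\omega)$. This implies $|z-z_m|\le\frac12$, so both bounds hold on the whole interval.

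Third, suppose that the condition on $\Pi\xi$ fails at the final time along a sequence with $\omega\to0$ and $g\ge g_0(\omega)$. The functions $\Pi\xi$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to some $\hat\xi$. By (14) and $\|z-z_m\|\le\omega$, the functions $\Pi z$ converge uniformly to $\hat F_m^{-1}(\hat\xi_m)$. The map $\operatorname{Sign}$ has closed graph and convex values, so $\hat\xi$ solves the reduced system with disturbance $d[\hat\xi(t_0)]$. By Lemma 15 it ends at $\xi^0(\Lambda t_0)$. This is the negative of the $\Lambda$-dilation of the center of $\mathcal B$, a contradiction.

Using (5), repeat the construction on each interval $[\Lambda^kt_0,\Lambda^{k+1}t_0]$. The disturbance is smooth across the junctions and bounded by $\theta$. The solution is unbounded because $0\notin\mathcal B$. Finally, take as reference vector any $(m+1)$-fold primitive of $\lambda_mDWd$ with values in $\mathcal X$, and set $x_{i,\mu}=u_i^{(\mu)}-y_{i,\mu}$. Assumptions 1 and 2 hold. ∎

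For $m\ge3$, the threshold $\beta_*=e^{-m}/(2m^2)$ does not depend on $L$. So a table that is valid for all weights on a graph with a cycle of length $N+1$ must satisfy
$$\max_{0<j<m}a_j\,a_0^{j/m-1}>\frac{N^{1/(m(m+1))}}{4m^2e^m}.$$

*Proof of Corollary 9.* On a tree, $DW$ is injective. Hence $\Sigma_m$ splits into one copy of (2) for each edge, and $z-z_m$ acts as measurement noise. Stability of (2) forces $\theta<1$. Its convergence is uniform on compact sets, and its solution sets on compact intervals are upper semicontinuous under such noise [8]. Thus $\Sigma_m$ is contracting. Lemma 14(iii) and the argument of Section 6 give validity.

For the ring, apply the preceding proof with $L/2$ in place of $L$. The weight of each cut in the ring is at most twice its weight in the path. The references therefore satisfy Assumption 2, with bound $L$, on both networks. ∎

### 7.3 Unweighted graphs

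*Proof of Theorem 8.* Choose $N\ge2$ to be a $p$-th power, large enough that (12) gives $\beta(b)\le e^{-m}/(2m^2)$. We first construct a network with rational weights.

For each integer $l$ with $|l|<N$, take $n_l=N-|l|$ nodes, called level $l$. Put $\bar z=l/N$ on them, so that $\bar z\in\mathcal X$. Add two kinds of links.

- For $1\le l<N$, join every node of level $l$ to every node of level $l-N$, with weight $N^{-1/p}$.
- Join every node of level $l$ to every node of level $l+1$, with weight $H_l/(n_ln_{l+1})$. Here $H_l=\sum_{k>l}kn_k$, which is positive for $-N<l<N-1$.

Consider a node of level $l$. It has $|l|$ links of the first kind, and they contribute $lN^{-1/p}$ to $F_j(\bar z)$. The links of the second kind contribute $N^{-j/p}(H_{l-1}-H_l)/n_l=lN^{-j/p}$. Therefore $F_j(\bar z)=Nh_j\bar z$ for $0\le j\le m$.

Multiply the weights by an integer $K$ that makes them integral, and choose $M$ larger than all of them. Replace each node by a clique with node set $\mathbb Z_M$. Replace each oriented link of weight $w$ by the $w$ matchings $x\mapsto x+1,\dots,x\mapsto x+w$ between the two cliques. The result is a simple connected unweighted graph. Extending $\bar z$ as a constant on each clique gives
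$$F_j(v\bar z)=KNh_j\sigma_j(v)\,\bar z .$$
The zero contribution of the clique edges is a Filippov selection, because opposite perturbations of the state give opposite signs on those edges.

For every $k_0$, the substitution $z=v\bar z$, $\tilde Y_{k+1}=q_k\bar z$ now turns solutions of (11), with $b_j=KNa_jh_j$ and $\Delta=0$, into solutions of (1) with zero references. Proposition 18 gives a divergent one.

It remains to bound the connectivity. On vectors that are constant on each clique, the Laplacian acts as $K$ times that of the rational network. On their orthogonal complement, its quadratic form is at least $M\|\cdot\|^2$. Taking $K$ and $M$ large makes the algebraic connectivity arbitrarily large. ∎

## 8 Conclusions

For $m\ge2$, a bound on the cycle lengths is exactly what is needed to choose an EDCHO table independently of the size and positive weights of the network. The leading gain can absorb all remaining dependence on the network. The tables in Theorem 7(a) are obtained by an existence argument, and we have only a polynomial lower bound, for $m\ge3$, on how they must grow with the cycle length. The sharp growth rate remains open. So does the classification of families restricted to unit weights, for which Theorem 7(a) gives a sufficient condition and Theorem 8 excludes a universal table when $m\ge3$.

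## Appendix A. Auxiliary results in graph theory

The *contraction depth* of a multigraph is that of its cycle matroid, and is defined recursively. It is $0$ if there are no edges. If there are several blocks, counting each loop as a block, it is the maximum over the blocks. For a single block $\mathcal G$, it is one plus the minimum depth of $\mathcal G/e$ over the edges $e$.

**Proposition 16** [7, Theorem 5.9(i)]. *Multigraphs with no cycle longer than $c$ have contraction depth bounded by a function of $c$.*

**Proposition 17.** *Let the network be in $\mathcal C_c$, and let $1\le j\le m$. If $|z|,|z'|\le R$ and $F_j(z)-F_j(z')=DWf$, then*
$$|z-z'|\le cpR^{1-j/p}\|f\|_\infty .$$

*Proof.* Put $\psi=D^T(z-z')$, $q=\sigma_j(D^Tz)-\sigma_j(D^Tz')$ and $B=pR^{1-j/p}$. The numbers $\psi_e$ and $q_e$ have the same sign, and $|\psi_e|\le B|q_e|$. So the bound is immediate on edges with $|q_e|\le\|f\|_\infty$.

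Consider any other edge $e$, oriented so that $q_e>\|f\|_\infty$. The circulation $W(q-f)$ is positive on $e$. Hence $e$ lies on a directed cycle along which this circulation is positive. On that cycle, $q_{e'}>-\|f\|_\infty$, and so $\psi_{e'}\ge-B\|f\|_\infty$. The entries of $\psi$ sum to zero around the cycle, which gives $0<\psi_e\le(c-1)B\|f\|_\infty$. ∎

## Appendix B. Auxiliary results on scalar differentiators

Relay systems of relative degree at least three are classically unstable [4]. We need a version that allows the lower order terms of (11) and is uniform in $g$.

Let $\alpha^m=b_m/b_0$, and measure time in units of $\alpha$ and $q_k$ in units of $b_0\alpha^{m-k}$. This reduces (11) to the case $b_0=b_m=1$, with $b_j\le\beta(b)$ for $0<j<m$, and we assume this normalization. The system is invariant under a change of sign and under the dilations $(t,v,q_k)\mapsto(\eta t,\eta^pv,\eta^{m-k}q_k)$, with $\Delta$ transformed accordingly.

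**Proposition 18.** *Let $m\ge3$, $\Delta=0$ and $\beta(b)\le e^{-m}/(2m^2)$. For every $g\in(0,\infty]$, system (11) has a solution on $[0,\infty)$ for which the zeros of $v$ are isolated and $q_1$ is unbounded.*

*Proof.* Start with $v(0)=0$ and $q_k(0)=y_k\ge0$, where $y_1>0$, and $y_0=0$ if $g=\infty$. Put
$$Q(t)=\sum_{k<m}y_kt^k/k!,\qquad P(t)=Q(t)-t^m/m! .$$
Since $Q(t)/t^m$ decreases from $\infty$ to $0$, $P$ has one positive root. Dilate so that this root is $1$. Then $Q(1)=1/m!$.

In the equations for the $q_k$, replace $\operatorname{sign}v$ by $1$ and $v$ by its positive part. Take any solution of this continuous system. It exists for all $t\ge0$ and satisfies $q_k\le P^{(k)}$. In particular $q_0\le Q$. Since $Q$ is increasing, the first equation gives $\sigma_m(v(t))\le Q(t)$.

For $t\le1$ we have $Q(t)\ge t^{m-1}/m!$. Thus $P\ge(1-t)Q$ and $t\le mQ^{1/m}$. Integrating the chain gives
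$$P(t)-q_0(t)\le\beta(b)\sum_{k=1}^{m-1}\frac{t^k}{k!}Q(t)^{1-k/m}\le\beta(b)e^mQ(t).$$
Therefore

$$q_0(t)\ge\Big(1-t-\frac1{2m^2}\Big)Q(t),\qquad0\le t\le1.\tag{15}$$

The first positive zero $T$ of $q_0$ lies in $[1-1/(2m^2),1]$. Hence $T^m\ge1-1/(2m)$.

Write $(l)_k=l(l-1)\cdots(l-k+1)$. For $1\le k<m$,
$$-q_k(T)\ge-P^{(k)}(T)\ge\sum_{l<m}\Big[\Big(1-\frac1{2m}\Big)(m)_k-(l)_k\Big]\frac{y_l}{l!}.$$
Every bracket is at least $\frac12$, because $(l)_k\le(1-1/m)(m)_k$. For $k=l=1$ the bracket equals $m-\frac32$. Consequently

$$-q_k(T)\ge\frac1{2\,m!}\quad(1\le k<m),\qquad-q_1(T)\ge\tfrac32y_1.\tag{16}$$

After $T$, all the $q_k$ decrease, and $q_0\to-\infty$. The first equation shows that $v>0$ on $(0,T)$, and that $v$ has a first zero $T'\ge T$. On $[0,T']$ we therefore have a solution of (11). The state $-q(T')$ satisfies the starting conditions, with $y_1$ multiplied by at least $\frac32$.

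At any scale, this swing lasts at least $\frac12y_1^{1/(m-1)}$. Concatenating swings of alternating sign proves the result. ∎

**Proposition 19.** *Let $m\ge2$, $g=\infty$ and $0<\bar\Delta\le\frac12$. There is $\beta_*>0$ such that, if $\beta(b)\le\beta_*$, then (11) has a solution on $(0,\infty)$ with a smooth disturbance $|\Delta|\le\bar\Delta$ and, for some $\Lambda>1$,*
$$q_k(\Lambda t)=-\Lambda^{m-k}q_k(t),\qquad\Delta(\Lambda t)=-\Delta(t),$$
$$v>0\text{ on }(1,\Lambda),\qquad v(\Lambda)=0,\qquad q_1(\Lambda)\ne0 .$$
*For $m\ge3$, one can take $\Delta=0$ and $\beta_*=e^{-m}/(2m^2)$.*

*Proof.* It suffices to find one swing, with $\Delta$ supported in its interior, that ends at the negative of a $\Lambda$-dilation of its initial state. A time shift and a dilation place it on $[1,\Lambda]$, and the symmetries extend it to $(0,\infty)$.

Let $m\ge3$, and use the swings of Proposition 18, for which now $T'=T$. By (15), $q_0$ is bounded below by a positive multiple of $t$ near $0$. The right side thus has a Lipschitz constant $O(t^{1/m-1})$ between any two solutions there, and it is smooth afterwards until $T$. So the swing is unique. Since $T$ is the only positive zero of $q_0$, the Arzelà–Ascoli theorem shows that $T$ and $q(T)$ depend continuously on $y$.

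At the scale $Q(1)=1/m!$, the numbers $|q_k(T)|$ are bounded in terms of $m$ alone, and (16) holds. Dilate $-q(T)$ so that its component of index $1$ equals $1$. This defines a continuous map of
$$\{y:\ y_0=0,\ y_1=1,\ 0\le y_k\le B\text{ for }2\le k<m\}$$
into itself, for some $B$ depending only on $m$. Brouwer's theorem gives a fixed point, and (16) gives $\Lambda^{m-1}\ge\frac32$.

Let $m=2$. Start from $q_0=0$ and $q_1=1$. Choose a smooth, nonzero $\Delta$ supported in $(\frac14,\frac12)$, with $0\le\Delta\le\bar\Delta$. If $b_1=0$, then $q_0$ returns transversally to zero at some time $T$, and
$$q_1(T)^2=1+2\int\Delta\,q_1\,dt>1 .$$
For small $b_1$, the solution is $C^1$-close to this one up to its return. It therefore still returns to $q_0=0$ with $q_1=-\Lambda<-1$. ∎
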